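# The Price of Distributional Replication with Finitely Many Options

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be the payoff of a traded asset and $Y$ a target payoff. We seek the cheapest portfolio of options on $X$ that uses $m$ strike prices and has a payoff distribution within $\lambda$ of that of $Y$. For smooth densities and a bounded target, we study its price as $m\to\infty$ and $\lambda\to0$. The limit need not be Dybvig's distributional price. It is the value of an optimal transport problem with a constraint on the derivatives of the two densities. When $\lambda\sim c/m^2$ we obtain the limiting price as a function of $c$. For a decreasing pricing kernel we find an explicit $c^\circ$ such that Dybvig's price is attained if $c>c^\circ$ and is not attained if $c<c^\circ$. When $\lambda=m^{-s}$ with noninteger $s>2$, the limit depends only on the integer part of $s$, subject to a strict feasibility condition and outside a negligible set of targets. This staircase of prices can have arbitrarily many distinct finite steps, even in a Black-Scholes market.

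**Keywords and phrases:** distributional replication; option portfolios; cost efficiency; optimal transport.

**JEL classifications:** primary G11; secondary C14, C61.

## 1 Introduction

Let $X$ be the payoff of a market index, and $Y$ the payoff of a fund whose distribution an investor would like to reproduce. A portfolio of bonds, shares and European options at $m$ strike prices pays $\theta(X)$, where $\theta$ is continuous and piecewise linear with $m$ kinks. Following Beare (2009), write $p(\theta)$ for the price of the portfolio and $M(\theta)$ for the distance between the distributions of $\theta(X)$ and $Y$. In this paper we ask how small $p(\theta)$ can be if only $m$ strikes may be used and $M(\theta)$ may not exceed a tolerance $\lambda$. We call this minimum price $\Pi_m(\lambda)$.

With no restriction on $\theta$, the least cost $p_0$ of a distribution was found by Dybvig (1988), and applied to hedge funds by Amin and Kat (2003). Beare (2011, 2023) studies the cheapest payoff under a nonmonotone pricing kernel, and Bernard and Sturm (2022) treat incomplete markets using superhedging prices. The quantity $\Pi_m(\lambda)$ is suggested by Beare (2009), whose estimator minimizes $p$ over the option portfolios with small empirical replication error. He shows that $p_0$ is approached when $m\lambda\to\infty$ and the sample is large enough, and notes in his Remark 3.11 that the choice of $\lambda$ trades cost against accuracy. We know of no earlier work that determines how this trade-off depends on $m$.

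One might expect that any vanishing tolerance which can be met at all can be met at a price tending to $p_0$. This is false. Let $f$ and $g$ be the densities of $X$ and $Y$, let $Q^X$ and $Q^Y$ be their quantile functions, and suppose that the pricing kernel is strictly decreasing. Put

$$c^\circ=\frac1{32}\left(\int_0^1\left(\frac{|g'|}{g^2}(Q^Y(u))-\frac{|f'|}{f^2}(Q^X(u))\right)_+^{1/3}\mathrm du\right)^3. \tag{1.1}$$

We show that the number of strikes needed to approach Dybvig's price is $(\sqrt{c^\circ}+o(1))/\sqrt\lambda$. With fewer strikes the tolerance can sometimes still be met, but only at a premium that does not vanish. We characterize this premium for an arbitrary pricing kernel. It varies continuously while $\lambda$ is of order $m^{-2}$, and changes in steps as $\lambda$ passes $m^{-3},m^{-4},\ldots$.

The premium arises because a linear piece of a payoff function carries the local shape of $f$ with it. Superposing pieces can weaken or reverse this shape, but cannot strengthen it. An investor who is short of strikes must therefore produce each payoff level in states where $f$ has enough shape, and these need not be the states in which it is cheapest to do so.

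Approximation by piecewise linear images of a distribution, without prices, is studied in the literature on generative networks; see Bailey and Telgarsky (2018), Perekrestenko, Müller and Bölcskei (2020), and Yang, Li and Wang (2022). Several of our tools are classical. The constant $1/32$ and the rule for placing kinks come from free-knot spline approximation (McClure, 1975). The flattening of a density by repeated folding is Poincaré's roulette argument (Feller, 1971). Our separation argument follows the pattern of Blackwell (1953) and Strassen (1965), with convexity replaced by a multivariate relative of the $s$-convexity of Orlicz (1961). The limit problem is analogous to martingale optimal transport (Beiglböck, Henry-Labordère and Penkner, 2013).

Section 2 identifies the joint distributions of $X$ and $Y$ that accurate portfolios can produce. Section 3 treats tolerances of order $m^{-2}$, and section 4 treats smaller tolerances. Section 5 concludes, and proofs are in the appendix. Each numbered assumption remains in force once it has been stated.

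## 2 Admissible Couplings

We write $P^X,P^Y$ for the laws of $X,Y$, and $F^X,F^Y$ for their distribution functions.

**Assumption 2.1.** $X$ has a density $f\in C^\infty(\mathbb R)$, and $D=\{f>0\}$ is an interval. For some $\alpha>0$ and every $j\ge0$, we have $|f^{(j)}(x)|\le C_j(1+|x|)^{-1-j-\alpha}$.

**Assumption 2.2.** $Y$ takes values in a compact interval $R^Y$, on which it has a positive, infinitely differentiable density $g$.

**Assumption 2.3.** $p(\theta)=E\pi(X)\theta(X)$ for a pricing kernel $\pi\ge0$ with $E\pi(X)<\infty$.

Assumption 2.1 covers the normal, lognormal and Student distributions. Let $\Psi_m$ be the set of continuous piecewise linear functions $\theta:\mathbb R\to R^Y$ with at most $m$ kinks, which may be placed freely. Define

$$M(\theta)=\int|P(\theta(X)\le y)-F^Y(y)|\,\mathrm dF^Y(y),\qquad \Pi_m(\lambda)=\inf\{p(\theta):\theta\in\Psi_m,\ M(\theta)\le\lambda\},$$

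with $\inf\emptyset=\infty$. By Theorem 2.4 of Beare (2009), $M(\theta_m)\to0$ if and only if $\theta_m(X)\to_dY$. A *coupling* is a joint distribution for $X$ and $Y$, and its price is $E\pi(X)Y$. Dybvig's price $p_0$ is the least price of a coupling.

Fix an order $k\ge1$. For $z\in\mathbb R^k$ and $a\in\mathbb R$, let

$$\delta_az=(|a|a^jz_j)_{j=1}^k,\qquad N(z)=\sum_{j=1}^k|z_j|^{1/(j+1)}.$$

Write $u^{[k]}=(u',\ldots,u^{(k)})$. The *shape* of $X$ is the function $\kappa^X=\delta_{1/f}f^{[k]}$ on $D$, with components $\kappa^X_j=f^{(j)}/f^{j+1}$. Define $\kappa^Y$ on $R^Y$ in the same way.

Suppose that, over an interval of payoff levels, $\theta$ has linear inverse branches $x_i(y)$ with slopes $b_i$. They produce the density $q(y)=\sum_i|b_i|f(x_i(y))$. Where $q>0$, differentiation gives

$$\delta_{1/q(y)}q^{[k]}(y)=\sum_i\delta_{a_i}\kappa^X(x_i(y)),\qquad a_i=\frac{b_if(x_i(y))}{q(y)}. \tag{2.1}$$

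Branches outside $D$ are omitted, since all derivatives of $f$ vanish there. The number $|a_i|$ is the conditional probability of branch $i$ given the payoff $y$. This suggests the following analogue of convexity.

**Definition 2.1.** A *gauge* of order $k$ is a function $\phi:\mathbb R^k\to[0,\infty)$ such that $|\phi(z)-\phi(z')|\le N(z-z')$ and

$$\phi(\delta_az+\delta_bz')\le|a|\phi(z)+|b|\phi(z')\quad\text{whenever }|a|+|b|\le1. \tag{2.2}$$

Examples are $N$ itself and, for even $j$, the function $(-z_j)_+^{1/(j+1)}$. Gauges of order one are even, and nondecreasing in $|z|$.

**Definition 2.2.** A triple $(X,Y,Z)$, consisting of a coupling and a random vector $Z\in\mathbb R^k$, is *admissible* of order $k$ if every gauge of order $k$ satisfies

$$\phi(Z)\le E[\phi(\kappa^X(X))\mid Y,Z]\quad\text{a.s.} \tag{2.3}$$

When $k=1$, the *error* of the triple is $\mathcal E=\frac1{32}\big(E|Z-\kappa_1^Y(Y)|^{1/3}\big)^3$.

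One should think of $Z$ as the shape that a portfolio actually delivers at the payoff level $Y$. Our first result says that accurate portfolios lead to admissible triples.

**Theorem 2.1.** *Let $\theta_m\in\Psi_m$ for infinitely many $m$.*

*(i) If $\limsup m^2M(\theta_m)\le c<\infty$, then along a subsequence $p(\theta_m)$ converges to the price of an admissible triple of order one with $\mathcal E\le c$.*

*(ii) If $m^{k+1}M(\theta_m)\to0$, then along a subsequence $p(\theta_m)$ converges to the price of a coupling for which $(X,Y,\kappa^Y(Y))$ is admissible of order $k$.*

Our second result goes in the opposite direction.

**Theorem 2.2.** *Let $(X,Y,Z)$ be admissible of order $k$, and let $\varepsilon>0$. In each of the following cases there are $\theta_m\in\Psi_m$ with $\limsup|p(\theta_m)-E\pi(X)Y|\le\varepsilon$ and with the accuracy stated.*

*(i) If $k=1$, then $\limsup m^2M(\theta_m)\le\mathcal E+\varepsilon$.*

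*(ii) If $Z=\delta_\rho\kappa^Y(Y)$ for some $\rho>1$, then $M(\theta_m)=O(m^{-k-2})$.*

## 3 Tolerances of Order $m^{-2}$

For $c\ge0$, let $\Pi(c)$ be the infimum of the prices of admissible triples of order one with $\mathcal E\le c$. Put $\Pi(\infty)=p_0$ and $c_*=\inf\{c:\Pi(c)<\infty\}$.

**Theorem 3.1.** *$\Pi(c)$ is a nonincreasing, right continuous, convex function of $c^{1/3}$. It is attained when finite, and equals $p_0$ for large $c$. If $\lambda_m\to0$ and $m^2\lambda_m\to c\in[0,\infty]$ with $c\ne c_*$, then*

$$\lim_{m\to\infty}\Pi_m(\lambda_m)=\Pi(c).$$

*In particular, $m^2\inf_{\Psi_m}M\to c_*$.*

When the pricing kernel is decreasing, we can locate exactly the point at which the premium appears. Let $\theta^\circ=Q^Y\circ F^X$ be the increasing replicating function.

**Theorem 3.2.** *If $\pi$ is strictly decreasing on $D$, then $\Pi(c)=p_0$ if and only if $c\ge c^\circ$, where $c^\circ$ is given by (1.1).*

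**Remark 3.1.** We have $c^\circ>0$ whenever $\theta^\circ$ carries a mode of $f$ to a point at which $g'\ne0$. A positive threshold is therefore the usual case. Theorem 4.3 gives examples with $c_*=0<c^\circ$, in which the premium is positive and finite throughout $0<c<c^\circ$.

**Remark 3.2.** For nondecreasing portfolios, (2.1) has a single branch, and the triple constructed in the proof of Theorem 2.1(i) is $(X,\theta^\circ(X),\kappa_1^X(X))$. Its error is

$$\tfrac1{32}\big(E|\kappa_1^Y(\theta^\circ(X))-\kappa_1^X(X)|^{1/3}\big)^3.$$

This is strictly larger than $c^\circ$, because $\kappa_1^Y$ is bounded while $\kappa^X_1\circ Q^X=(\log f\circ Q^X)'$ is not. So even when the cheapest replicating function is monotone, the portfolios that approach its price with the fewest strikes are not.

Theorem 3.1 also determines the limiting price of the estimator of Beare (2009) when strikes are chosen freely. Given iid samples of size $n$ from $P^X$ and $P^Y$, let $M_n$ be $M$ with both laws replaced by empirical laws. Let $\hat\theta_n$ minimize $p$, up to an error tending to zero, over

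$$\{\theta\in\Psi_{m_n}:M_n(\theta)\le\inf\nolimits_{\Psi_{m_n}}M_n+\lambda_n\}.$$

**Theorem 3.3.** *If $m_n\to\infty$, $m_n^5/n\to0$ and $m_n^2\lambda_n\to c\in(0,\infty)$, then $p(\hat\theta_n)\to\Pi(c_*+c)$ in outer probability.*

For strictly decreasing $\pi$, the estimator thus attains Dybvig's price if and only if $c\ge c^\circ-c_*$.

## 4 Smaller Tolerances

For $k\ge1$, define

$$p_k=\inf\big\{E\pi(X)Y:\ \phi(\kappa^Y(Y))\le E[\phi(\kappa^X(X))\mid Y]\text{ a.s. for all gauges of order }k\big\},$$

where the infimum is over couplings. A gauge of order $k$ is also one of order $k+1$, so $p_0\le p_1\le p_2\le\cdots$. Note that $p_1=\Pi(0)$.

Call a coupling *strict* of order $k$ if $(X,Y,\delta_\rho\kappa^Y(Y))$ is admissible for some $\rho>1$. Let $p_k^+\ge p_k$ be the infimum of the prices of strict couplings.

**Theorem 4.1.** *If $m^{k+1}\lambda_m\to0$ and $m^{k+2}\lambda_m\to\infty$, then*

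$$p_k\le\liminf\Pi_m(\lambda_m)\le\limsup\Pi_m(\lambda_m)\le p_k^+.$$

If a strict coupling exists, the two bounds agree except for rare targets. To make this precise, write $R^Y=[y_0,y_1]$. For $t\in(y_0,y_1)$, let $Y_t$ be the target obtained by spreading the probability above $t$ uniformly over $[y_0,t]$. Every target belongs to some family of this kind, as one sees by subtracting a small constant from $g$ and extending the result smoothly beyond $y_1$.

**Theorem 4.2.** *For all but countably many $t$, the target $Y_t$ satisfies $p_k=p_k^+$ at every order $k$ for which it has a strict coupling.*

For these targets and orders,

$$\lim_{m\to\infty}\Pi_m(m^{-s})=p_k\qquad\text{for all }s\in(k+1,k+2).$$

Greater accuracy is thus asymptotically free between consecutive integers $s$. Our last result shows that crossing an integer need not be free. It applies to a Black-Scholes market with a positive risk premium.

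**Theorem 4.3.** *Let $X$ be normal or lognormal, and let $\pi$ be strictly decreasing on $D$. Let $g(y)=1+\epsilon(\mathrm e-1-\mathrm e^y)$ on $[0,1]$. Then $p_1>p_0$ for small $\epsilon>0$. As $\epsilon\downarrow0$, we have $p_k^+-p_0=O(\epsilon^{1/(k+1)})$ for every $k$, and*

$$p_k-p_0\asymp\epsilon^{1/(k+1)}\qquad\text{for every even }k.$$

*Hence, for any even $K$ and all sufficiently small $\epsilon$,*

$$p_0<p_1\le p_1^+<p_2\le p_2^+<p_4\le p_4^+<\cdots<p_K\le p_K^+<\infty.$$

## 5 Conclusion

We have shown that a limit on the number of strikes adds the constraint (2.3) to Dybvig's problem, and that the constraint can raise the price of a distribution by an amount that survives as the number of strikes grows.

Some cases remain open. We have not found the limit at $c=c_*$, or when $\lambda_m\sim cm^{-s}$ for an integer $s\ge3$. Theorem 4.1 gives only bounds for the exceptional targets of Theorem 4.2, and for targets with $p_k<\infty$ but no strict coupling.

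It would also be useful to relax the setting. We have assumed a bounded target, and our portfolios use freely placed strikes and very narrow option spreads. Position limits or a fixed grid of strikes would leave the lower bounds intact, but might raise the price further.

## A Mathematical Appendix

We write $|J|$ for the length of $J$, and ignore endpoints of intervals when they do not matter. The maps $\delta_a$ are linear, with $\delta_a\delta_b=\delta_{ab}$. The function $N$ is subadditive, with $N(\delta_az)=|a|N(z)$.

A gauge satisfies $\phi(0)=0$ and $\phi\le N$, and $\phi(\delta_az)/a$ is nondecreasing in $a>0$. Inequality (2.2) extends to finite sums by induction. By Assumption 2.1,

$$EN(\kappa^X(X))=\sum_{j=1}^k\int|f^{(j)}|^{1/(j+1)}<\infty.$$

**Lemma A.1.** *Suppose that $(X,Y_n,Z_n)$ satisfies (2.3) for each $n$, with $Y_n\in R^Y$ and $Y_n\to_dY$. Along a subsequence these triples converge in distribution to an admissible triple, and $E\pi(X)Y_n$ converges to its price.*

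*Proof.* Since $N$ is a gauge, $EN(Z_n)$ is bounded, so the laws are tight. Let $(X,Y,Z)$ be a subsequential limit. As the law of $X$ is fixed, approximation in $L_1(P^X)$ gives

$$E\psi(X)h(Y_n,Z_n)\to E\psi(X)h(Y,Z)$$

for every integrable $\psi$ and bounded continuous $h$. Taking $\psi=\pi$ gives convergence of prices. Taking $\psi=\phi\circ\kappa^X$ and $h\ge0$ gives

$$E\phi(Z)h(Y,Z)\le\liminf E\phi(Z_n)h(Y_n,Z_n)\le E\phi(\kappa^X(X))h(Y,Z),$$

which is (2.3). □

**Proof of Theorem 2.1.** Take $k=1$ in part (i). Put $Y_m=\theta_m(X)$ and $T=m^{(k+2)/\alpha}$, so that $P(|X|>T)=O(m^{-k-2})$. Let $\Sigma$ be the set of values of $\theta_m$ at its kinks and at $\pm T$, and let $E_m=\{|X|\le T,\ Y_m\notin\Sigma\}$.

On each component of $R^Y\setminus\Sigma$, the function $P(Y_m\le y,|X|\le T)$ has derivative $q(y)=\sum_i|b_i|f(x_i(y))$. Set $Z_m=(\delta_{1/q}q^{[k]})(Y_m)$ on $E_m$, and $Z_m=0$ elsewhere. By (2.1) and (2.2), $(X,Y_m,Z_m)$ satisfies (2.3). Lemma A.1 gives an admissible limit $(X,Y,Z)$, and it remains to compare $Z$ with $\kappa^Y(Y)$.

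Fix $\gamma\in(0,1)$. Cut $R^Y$ at $\Sigma$ and into $\lceil\gamma m\rceil$ equal parts. This gives at most $(1+\gamma)m+3$ open *cells*, each of length $O(1/m)$. The intervals $I=x_i(J)\subseteq[-T,T]$, over all cells $J$ and all branches, are disjoint. Call $I$ *long* if $|I|>1+\operatorname{dist}(0,I)$. There are $O(\log m)$ long intervals.

On an interval that is not long, $1+|x|$ varies by a factor of at most two. So if $J$ has no long preimage,

$$|J|\sup_J|q^{(k+1)}|^{1/(k+2)}\le\sum_i|x_i(J)|\sup_{x_i(J)}|f^{(k+1)}|^{1/(k+2)}\le C\sum_i\int_{x_i(J)}(1+|x|)^{-1-\alpha/(k+2)}\mathrm dx.$$

The sum of the right-hand sides over $J$ is bounded independently of $m$ and $\gamma$.

Call $J$ *regular* if it has no long preimage, $|J|\ge\gamma/m$, and $\sup_J|q^{(k+1)}|\le\gamma^{-k-2}$. Let $G$ be the union of the regular cells. By Markov's inequality, $|R^Y\setminus G|\le C\gamma+o(1)$, with $C$ independent of $\gamma$.

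Put $e(y)=P(Y_m\le y,|X|\le T)-F^Y(y)$, so that $\int g|e|\le M(\theta_m)+O(m^{-k-2})$. On a cell of length $h$, Taylor's theorem and the equivalence of norms on polynomials give

$$h^j\sup_J|e^{(j)}|\le C\Big(h^{-1}\int_J|e|+h^{k+2}\sup_J|e^{(k+2)}|\Big),\qquad j\le k+1.$$

Summing over regular cells, we obtain

$$\int_G|q^{(j)}-g^{(j)}|\le C_\gamma\big(m^{j+1}M(\theta_m)+m^{-1}\big),\qquad0\le j\le k. \tag{A.1}$$

In case (ii), all these integrals tend to zero. Thus $Z_m-\kappa^Y(Y_m)$ is $o(1)$ outside an event of probability $C\gamma+o(1)$. Since $\gamma$ is arbitrary, $Z=\kappa^Y(Y)$.

For case (i), note that a quadratic $u$ on an interval of length $h$ satisfies $\int|u|\ge|u''|h^3/32$. To see this, integrate $u$ against the function equal to $-1$ on the middle half and $1$ elsewhere. On a regular cell, therefore,

$$h^3\sup_Jg|q'-g'|\le(32+o(1))\int_Jg|e|+C_\gamma h^4.$$

Take cube roots, sum over cells, and apply Hölder's inequality. This gives

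$$\limsup\int_G(g|q'-g'|)^{1/3}\le(1+\gamma)^{2/3}(32c)^{1/3}.$$

By (A.1) with $j=0$, we have $q-g\to0$ uniformly on sets $G'\subseteq G$ with $|G\setminus G'|\to0$. The event $E_m\cap\{Y_m\in G'\}$ has probability at least $1-C\gamma-o(1)$. The integral of $|Z_m-\kappa_1^Y(Y_m)|^{1/3}$ over this event is

$$\int_{G'}q\left|\frac{q'}{q^2}-\frac{g'}{g^2}\right|^{1/3}\le(1+o(1))\int_G(g|q'-g'|)^{1/3}+o(1).$$

Hence, for every $K$,

$$E\min\{K,|Z-\kappa_1^Y(Y)|^{1/3}\}\le(1+\gamma)^{2/3}(32c)^{1/3}+CK\gamma.$$

Let $\gamma\to0$ and then $K\to\infty$. □

The proof of Theorem 2.2 uses three lemmas. The first assigns states to payoff levels so as to produce approximately the right shape. The second turns the assignment into a payoff function, leaving a small reserve of states unused. The third uses the reserve to correct the remaining error.

A *recipe* $R$ is a finite, possibly empty, list of pairs $(a_i,x_i)$ with $x_i\in D$ and $\sum|a_i|\le1$. Its output is $\kappa(R)=\sum\delta_{a_i}\kappa^X(x_i)$. A set is *elementary* if it is a finite union of intervals and is relatively compact in $D$.

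A *layout of load* $\tau\in(0,1)$ is a finite partition of $R^Y$ into intervals $J$, each with a finite list of nonzero weights $a_i$ and elementary sets $S_i$, such that

$$\sum_i|a_i|\le\tau,\qquad P^X(S_i)=|a_i|P^Y(J).$$

All the sets, over all $J$, must be disjoint. The *defect* $\Delta$ is the step function whose value on $J$ is

$$\sup\Big\{N\Big(\kappa^Y(y)-\sum_i\delta_{a_i}\kappa^X(x_i)\Big):y\in J,\ x_i\in S_i\Big\}.$$

Fix an admissible triple, and finite partitions $\mathcal A$ of $\mathbb R$ and $\mathcal B$ of $R^Y$ into intervals. Put $\mu_{AB}=P(X\in A,Y\in B)$. For a layout refining $\mathcal B$, the *flow* $t_{AB}$ is the $P^X$-measure of the part of $A$ assigned to intervals $J\subseteq B$.

**Lemma A.2.** *For every $\tau\in(0,1)$ and $\gamma>0$, there is a layout of load $\tau$ refining $\mathcal B$, with $t_{AB}\le\tau\mu_{AB}$ for all $A,B$, and with*

$$E\Delta(Y)^{2/3}\le EN(\kappa^Y(Y)-\delta_\tau Z)^{2/3}+\gamma.$$

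*Proof.* Let $\beta>0$, and measure oscillation in the metric $N(z-z')$. Refine $\mathcal B$ so that $\kappa^Y$ oscillates by at most $\beta$ on each member. Partition the sample space into finitely many events $E_\ell$ of positive probability, determined by $(Y,Z)$, each confining $Y$ to one member of $\mathcal B$. Do this so that some $\tilde Z$, equal to a constant $z_\ell$ on $E_\ell$, has $EN(Z-\tilde Z)\le\beta$.

Choose finitely many disjoint elementary intervals $I_s$, each inside a member of $\mathcal A$, such that $\kappa^X$ oscillates by at most $\beta$ on each and $E[N(\kappa^X(X));X\notin\bigcup I_s]\le\beta$. Pick $x_s\in I_s$. Let $\tilde\kappa=\kappa^X(x_s)$ when $X\in I_s$, and $\tilde\kappa=0$ otherwise. Put

$$\nu_{\ell s}=P(X\in I_s\mid E_\ell),\qquad d_\ell=E[N(Z-\tilde Z)+N(\kappa^X(X)-\tilde\kappa)\mid E_\ell].$$

Then $\sum P(E_\ell)d_\ell\le3\beta$. By (2.3), every gauge satisfies

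$$\phi(z_\ell)\le\sum_s\nu_{\ell s}\phi(\kappa^X(x_s))+d_\ell. \tag{A.2}$$

Fix $\ell$, and consider recipes using only points $x_s$ with $\nu_{\ell s}>0$. Let $u_s(R)$ be the total absolute weight that $R$ places at $x_s$. We claim that some random recipe $R$, taking finitely many values, satisfies

$$Eu_s(R)\le\nu_{\ell s}\ \text{ for all }s,\qquad EN(z_\ell-\kappa(R))\le d_\ell+\beta.$$

If not, separation of convex sets in finite dimensions gives $c_s\ge0$ and $c_0\ge0$, not all zero, such that every recipe satisfies

$$\sum_sc_su_s(R)+c_0N(z_\ell-\kappa(R))\ge\sum_sc_s\nu_{\ell s}+c_0(d_\ell+\beta).$$

The empty recipe shows that $c_0>0$, so take $c_0=1$. Define

$$\phi(z)=\inf_R\Big\{\sum_sc_su_s(R)+N(z-\kappa(R))\Big\}.$$

This function is nonnegative and has the required Lipschitz property. Multiplying the weights of two recipes by $a$ and $b$ and concatenating them gives (2.2). So $\phi$ is a gauge. It satisfies $\phi(\kappa^X(x_s))\le c_s$ and $\phi(z_\ell)\ge\sum c_s\nu_{\ell s}+d_\ell+\beta$. This contradicts (A.2) and proves the claim.

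On each $E_\ell$, draw $R$ from the distribution just found. Then $EN(Z-\kappa(R))\le5\beta$. Divide each $B\in\mathcal B$ into intervals $J$, one for each value $R_J$ that $R$ takes on $\{Y\in B\}$, with $P^Y(J)=P(Y\in B,R=R_J)$. For each pair $(a,x_s)$ in $R_J$ with $a\neq0$, give $J$ the weight $\tau a$ and a subinterval of $I_s$ of the required measure.

The demand of $B$ on $I_s$ is at most $\tau P(X\in I_s,Y\in B)$. So these subintervals can be chosen disjoint, and the flows are as stated. The defect on $J$ is at most $N(\kappa^Y(y)-\delta_\tau\kappa(R_J))+2\beta$ for every $y\in B$. By subadditivity and Jensen's inequality,

$$E\Delta(Y)^{2/3}\le EN(\kappa^Y(Y)-\delta_\tau Z)^{2/3}+(7\beta)^{2/3}.\qquad\square$$

**Lemma A.3.** *Take a layout of load $\tau$ refining $\mathcal B$. Let $U_1,\ldots,U_L$ be disjoint elementary sets that it does not use, each of Lebesgue measure $\sigma|R^Y|$, where $L\sigma\max f<(1-\tau)\min g$. Put $U=\bigcup U_i$ and*

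$$\Gamma=P^X(U)+\sum_{A,B}(t_{AB}-\mu_{AB})_+.$$

*For every $\eta>0$ there are a finer partition into intervals $J$, a division of each $U_i$ into intervals $U_{iJ}$ of length $\sigma|J|$, and a map $\vartheta:\mathbb R\setminus U\to R^Y$ with the following properties.*

*(a) $\vartheta$ is piecewise linear, possibly discontinuous, with $O(\log T)$ pieces meeting $[-T,T]$.*

*(b) The image of $P^X|_{\mathbb R\setminus U}$ has density $g-r$, where on each $J$ the function $r$ is smooth up to the endpoints and*

$$\int_Jr=\sum_iP^X(U_{iJ}),\qquad\sup_Jr-\inf_Jr\le\eta,\qquad N(r^{[k]})\le g\Delta+\eta.$$

*(c) Any extension of $\vartheta$ sending each $U_{iJ}$ into $J$ satisfies*

$$\sum_{A,B}|P(X\in A,\vartheta(X)\in B)-\mu_{AB}|\le4\Gamma.$$

*Proof.* Match each $J$ with each of its sets $S_i$ by the increasing map preserving proportions of probability. Match $R^Y$ with each $U_i$ by the increasing map preserving proportions of length. Cut $R^Y$ at the finitely many jumps of these maps, and then refine further. Each new $J$ inherits its weights, and its sets $S_i$ and $U_{iJ}$ are intervals.

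Let $\vartheta$ map $S_i$ linearly onto $J$, with slope of the same sign as $a_i$. Write $x_i(y)$ for the inverse, $b_i$ for its slope, and $q_1$ for the resulting density. Then

$$q_1^{[k]}(y)=\delta_{g(y)}\sum_i\delta_{b_if(x_i(y))/g(y)}\kappa^X(x_i(y)).$$

As the mesh tends to zero, $b_if(x_i(y))/g(y)\to a_i$ uniformly, and $q_1'$ stays bounded. Fix the mesh so small that $N((g-q_1)^{[k]})\le g\Delta+\eta/2$ and that $g-q_1$ oscillates by at most $\eta/2$ on each $J$.

We next assign the unused states. By the condition on $\sigma$, each $J$ has received less than $P^Y(J)$ from its sets $S_i$ and $U_{iJ}$. Let $t'$ be the flow matrix of all these sets. Its row and column sums do not exceed those of $\mu$, and $\sum(t'-\mu)_+\le\Gamma$.

Add $(\mu-t')_+$ to $t'$. Removing at most $2\Gamma$ of the added mass ensures that no row or column sum exceeds that of $\mu$. Then add mass until all these sums agree with those of $\mu$. The resulting matrix is within $4\Gamma$ of $\mu$ in $\ell_1$. Realize it by dividing the unused part of $\mathbb R$ into finite unions of intervals $O_J$, with $O_J$ making up the probability that $J$ lacks.

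Cut each $O_J$ at the points $\pm((1+\zeta)^i-1)$, $i\ge0$, where $0<\zeta<1$. Let $\vartheta$ map each resulting interval $I$ linearly onto $J$. This gives (a) and (c). Since $|I|\le\zeta(1+\operatorname{dist}(0,I))$, the resulting density $q_2$ satisfies

$$\sup_J|q_2^{(j)}|\le|J|^{-j-1}\sum_I|I|^{j+1}\sup_I|f^{(j)}|\le C_j'|J|^{-j-1}\zeta^j,\qquad j\ge0.$$

For small $\zeta$, the function $r=g-q_1-q_2$ satisfies (b). □

**Lemma A.4.** *There are elementary open intervals $V_1,\ldots,V_L$, not necessarily distinct, and constants $\eta_0,\eta_1>0$, depending only on $f$ and $k$, with the following properties.*

*(a) Let $J$ be a compact interval, and let $U_i\subseteq V_i$ be disjoint intervals of length $\sigma|J|$. Let $r$ be smooth on $J$, with $\int_Jr=\sum P^X(U_i)$. Suppose that $N(r^{[k]})$ and the oscillation of $r$ are at most $\eta_0\sigma$. Then for large $n$ there is a map $\bigcup U_i\to J$ with $2Ln$ linear pieces, under which the image of $P^X$ has a distribution function uniformly within $O(n^{-k-2})$ of that of $r(y)\mathrm dy$.*

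*(b) If $N(z)\le\eta_1$, then $\phi(z)\le E\phi(\kappa^X(X))$ for every gauge $\phi$.*

*Proof.* Suppose that $v\cdot f^{[k]}\ge0$ on $D$. This function vanishes off $D$ and integrates to zero, so it vanishes identically. Taking Fourier transforms gives $v=0$. Thus $0$ is interior to the convex hull of $f^{[k]}(D)$. We can therefore choose finitely many $x_i\in D$ and $c_i>0$ such that the vectors $f^{[k]}(x_i)$ span $\mathbb R^k$ and $\sum c_if^{[k]}(x_i)=0$. Consider the map

$$w\mapsto\sum_ic_i(\delta_{w_i}+\delta_{1-w_i})f^{[k]}(x_i).$$

It vanishes when every $w_i=1/3$. Its Jacobian there has entries $c_i(j+1)3^{-j}(1-2^j)f^{(j)}(x_i)$, and so has rank $k$. By the implicit function theorem, a zero of rank $k$ persists when the $c_i$ are replaced by nearby rationals. Clear denominators and repeat points, so that there are $L$ points and every $c_i=1$. Define

$$H(w,\xi,h)=\sum_{i=1}^L\big(\delta_{w_i}f^{[k]}(\xi_i)+\delta_{1-w_i}f^{[k]}(\xi_i+w_ih)\big).$$

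The implicit function theorem now gives intervals $V_i\ni x_i$ and $\eta_0,h_0>0$ such that $H(w,\xi,h)=z$ has a solution $w\in(0,1)^L$ whenever $\xi_i\in V_i$, $0\le h\le h_0$ and $N(z)\le3\eta_0$. Put $\bar f=\sum f(x_i)$. We may assume that $|f/f(x_i)-1|\le1/4$ on $V_i$, and that $\eta_0\le\bar f/4$.

For (a), stretching $J$ reduces the problem to $\sigma=1$. Then $\bar f/2\le r\le3\bar f/2$. Divide each $U_i$ into $n$ intervals of length $h=|J|/n$. Divide $J$ into consecutive cells $J_1,\ldots,J_n$ such that $\int_{J_l}r$ is the total probability of the $l$th intervals $[\xi_i,\xi_i+h]$. The ratio $b=h/|J_l|$ lies in $[2/5,2]$.

Let $y_l$ be the left endpoint of $J_l$, and solve $H(w,\xi,h)=\delta_{1/b}r^{[k]}(y_l)$. Split $[\xi_i,\xi_i+h]$ at $\xi_i+w_ih$, and map both parts linearly and increasingly onto $J_l$.

The resulting density $\tilde r$ has the same integral as $r$ over $J_l$, and the same derivatives of orders $1,\ldots,k$ at $y_l$. Its derivative of order $k+1$ is bounded uniformly in $l$ and $n$. Hence $(\tilde r-r)'=O(h^k)$, and then $\tilde r-r=O(h^{k+1})$. The distribution functions agree at cell endpoints, so they differ by $O(h^{k+2})$.

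For (b), take $h=0$ and recall that $f^{[k]}=\delta_f\kappa^X$. If $N(z)\le3\eta_0$ and $0<a\le1/(L\max f)$, then (2.2) gives

$$\phi(\delta_az)\le a\sum_if(\xi_i)\phi(\kappa^X(\xi_i))\quad\text{for all }\xi_i\in V_i.$$

Averaging over the $\xi_i$ bounds the left-hand side by $a\sum|V_i|^{-1}E\phi(\kappa^X(X))$. Take $a$ small and $\eta_1=3a\eta_0$. □

**Proof of Theorem 2.2.** Approximate $\pi$ in $L_1(P^X)$, and the identity on $R^Y$ uniformly, by step functions. This gives $\mathcal A$, $\mathcal B$ and $\varepsilon'>0$ such that $|p(\theta)-E\pi(X)Y|\le\varepsilon$ whenever

$$\sum_{A,B}|P(X\in A,\theta(X)\in B)-\mu_{AB}|\le9\varepsilon'.$$

In both parts we apply Lemma A.3 with $\Gamma\le2\varepsilon'$, and extend $\vartheta$ to $U$ using $O(n)$ pieces. We then make the map constant on each side of $[-T,T]$, where $T=n^{(k+2)/\alpha}$, and bridge each jump with a sufficiently steep segment. Each bridge adds one kink. These changes affect a set of probability $O(n^{-k-2})$, so the requirement on the price is met. It remains to check accuracy.

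*Part (i).* Take $\tau$ near one and $\gamma$ small. Choose an elementary open interval $V$ with $\sup_Vf\le(1+\gamma)\inf_Vf$. Apply Lemma A.2, with $\mathcal A$ refined by the endpoints of $V$. The layout leaves probability at least $(1-\tau)P^X(V)$ unused in $V$. For small $\sigma$ we can therefore apply Lemma A.3 with $L=1$, $U\subseteq V$ and $\eta\le\sigma\inf_Vf/2$. Then $0<r\le2\sigma\max f$.

Let $u:J\to U_{1J}$ be the increasing bijection with $f(u)u'=r$, and put

$$\omega=\big(g|u''|\sup\nolimits_Vf+\eta\big)^{1/3},\qquad\Omega=\int_{R^Y}\omega.$$

The function $\omega$ is positive and Lipschitz on each $J$. We have $u''=r'/f(u)-r^2f'(u)/f(u)^3$ and $|r'|\le(g\Delta+\eta)^2$. Hence

$$\Omega\le(1+\gamma)^{1/3}E\Delta(Y)^{2/3}+C_V(\eta^{1/3}+\sigma^{2/3}).$$

By dominated convergence, $EN(\kappa^Y(Y)-\delta_\tau Z)^{2/3}\to(32\mathcal E)^{1/3}$ as $\tau\uparrow1$. Choosing $\tau,\gamma,\sigma,\eta$ in that order, we can arrange that $\Omega^3/32\le\mathcal E+\varepsilon$.

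Divide each $J$ into $\lceil n\Omega^{-1}\int_J\omega\rceil$ cells on which $\omega$ has a common integral $a\le\Omega/n$. Let $\ell$ be the linear interpolant of $u-\frac3{32}a^2u''/\omega^2$ at the cell endpoints. For large $n$ it is strictly increasing. A cell has length $h=a/\omega+O(n^{-2})$, and at relative position $t\in[0,1]$ in the cell,

$$\ell-u=u''h^2\Big(\frac{t(1-t)}2-\frac3{32}\Big)+O(n^{-3}).$$

The absolute value of the bracket has integral $1/32$ over $[0,1]$.

Extend $\vartheta$ to $U_{1J}$ by $\ell^{-1}$, using the nearer endpoint of $J$ outside the range of $\ell$. The error in the distribution function at an interior point of $J$ is at most $|\ell-u|\sup_Vf$. So each cell contributes at most $a^3/32+O(n^{-4})$ to $M$, and the total is at most $\Omega^3/(32n^2)+O(n^{-3})$. The final function has at most $n+O(\log n)$ kinks, which proves (i).

*Part (ii).* Put $\tau=1/\rho$, and take $L$, $V_i$ and $\eta_0$ from Lemma A.4. Choose $\sigma$ small enough for Lemma A.3, and such that

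$$L\sigma|R^Y|\max f\le\min\big\{\varepsilon',\tfrac12(1-\tau)\min\nolimits_iP^X(V_i)\big\}. \tag{A.3}$$

Put $\eta=\eta_0\sigma/(1+\max g)$. We need a layout with defect at most $\eta$ everywhere, whereas Lemma A.2 controls it only on average. So we first prepare some spare recipes.

As in Lemma A.2, $\phi_0(z)=\inf_RN(z-\kappa(R))$ is a gauge, the infimum now being over all recipes. It vanishes on $\kappa^X(D)$. By (2.3) and continuity, $\phi_0(\delta_\rho\kappa^Y(y))=0$ for every $y\in R^Y$. Thus every $y$ has a recipe with $\sum|a_i|\le\tau$ and $N(\kappa^Y(y)-\kappa(R))<\eta$.

This inequality persists when $y$ and the points of the recipe range over small open intervals. By compactness, finitely many such recipes serve all of $R^Y$. Let $\mathcal W$ consist of the elementary intervals around their points, together with $V_1,\ldots,V_L$.

Apply Lemma A.2, with $\mathcal A$ refined by the endpoints of the members of $\mathcal W$. Since $\delta_\tau Z=\kappa^Y(Y)$, we can choose $\gamma$ so that

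$$P(\Delta(Y)>\eta)\le\min\big\{\varepsilon',\tfrac12(1-\tau)\min\nolimits_{W\in\mathcal W}P^X(W)\big\}.$$

Each $W\in\mathcal W$ has unused probability at least $(1-\tau)P^X(W)$. We may therefore subdivide the intervals on which $\Delta>\eta$, and replace their lists by spare recipes, taking the new sets from unused parts of the corresponding members of $\mathcal W$. The new layout has $\Delta\le\eta$ everywhere, and $\sum(t_{AB}-\mu_{AB})_+\le\varepsilon'$.

Probability at least $\frac12(1-\tau)P^X(V_i)$ remains unused in each $V_i$. By (A.3) we can choose, one after another, disjoint unused elementary sets $U_i\subseteq V_i$ of Lebesgue measure $\sigma|R^Y|$, with $P^X(U)\le\varepsilon'$. Lemma A.3 then gives a function $r$ that satisfies the hypotheses of Lemma A.4(a) on each of finitely many intervals $J$. Applying that lemma on each gives $M=O(n^{-k-2})$ with $O(n)$ kinks. □

**Proof of Theorem 3.1.** Monotonicity is clear. Condition (2.3) is preserved under mixtures of laws, and $\mathcal E^{1/3}$ and the price are linear in the law. This gives convexity. Attainment and right continuity follow from Lemma A.1 and the lower semicontinuity of $\mathcal E$. Any coupling is admissible with $Z=0$, so $\Pi(c)=p_0$ once $32c\ge(E|\kappa_1^Y(Y)|^{1/3})^3$.

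For finite $c$, Theorem 2.1(i) gives $\liminf\Pi_m(\lambda_m)\ge\Pi(c)$. For $c=\infty$ the same follows from Lemma A.1 with $Z_n=0$. Theorem 2.2(i) gives $\limsup\Pi_m(\lambda_m)\le\Pi(c')$ for every $c'<c$. Since $\Pi$ is continuous on $(c_*,\infty]$ and infinite below $c_*$, the limit follows. The last assertion follows because $p$ is bounded uniformly over all $\Psi_m$. □

**Proof of Theorem 3.2.** For $y$ interior to $R^Y$, let $x_y$ solve $\theta^\circ(x_y)=y$. The events $\{Y>y\}$ and $\{X>x_y\}$ have equal probability. So for any coupling,

$$E\pi(X)Y-p(\theta^\circ)=\int_{R^Y}E\big[(\pi(X)-\pi(x_y))(1\{Y>y\}-1\{X>x_y\})\big]\mathrm dy. \tag{A.4}$$

The expression in square brackets is nonnegative, and almost surely positive where the indicators differ. We recover Dybvig's result that $Y=\theta^\circ(X)$ is the only coupling with price $p_0$.

Under this coupling $X$ is a function of $Y$, so (2.3) reduces to $|Z|\le|\kappa_1^X(X)|$. The least possible value of $|Z-\kappa_1^Y(Y)|$ is then $(|\kappa_1^Y(Y)|-|\kappa_1^X(X)|)_+$, and the least possible error is $c^\circ$. The result follows because $\Pi(c)$ is attained when finite. □

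**Proof of Theorem 3.3.** Write $m=m_n$, and let $P_n^X$ and $F_n^Y$ be the empirical versions of $P^X$ and $F^Y$. The integrand defining $M$ has total variation at most two. Hence

$$|M_n(\theta)-M(\theta)|\le3\sup_y|F_n^Y(y)-F^Y(y)|+\sup_y|(P_n^X-P^X)\{\theta\le y\}|.$$

For $\theta\in\Psi_m$, the set $\{\theta\le y\}$ is a union of at most $m+1$ intervals. Such sets form a VC class of dimension $O(m)$. The uniform deviation over a class of that dimension is $O_P(\sqrt{m/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1), which is $o_P(m^{-2})$.

Recall that $m^2\inf_{\Psi_m}M\to c_*$. For any $\beta\in(0,c)$, with probability tending to one, the estimated set therefore lies between the two sets $\{\theta\in\Psi_m:m^2M(\theta)\le c_*+c\pm\beta\}$. Apply Theorem 3.1 and let $\beta\to0$. □

**Proof of Theorem 4.1.** The lower bound follows from Theorem 2.1(ii), and the upper bound from Theorem 2.2(ii). □

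**Proof of Theorem 4.2.** It suffices to treat one $k$. Write $g_t$, $\kappa^t$, $p_k(t)$ and $p_k^+(t)$ for the objects belonging to $Y_t$. Suppose that $Y_t$ has a strict coupling, and let $s>t$. On $[y_0,t]$ the difference $g_t-g_s$ is a positive constant, so $\kappa^s=\delta_{g_t/g_s}\kappa^t$.

Take any coupling feasible for $p_k(s)$. Whenever $Y_s>t$, replace it by an independent uniform draw from $[y_0,t]$. This gives a coupling for $Y_t$. Its price differs from the original by an amount tending to zero as $s\downarrow t$, uniformly over couplings, because $\pi(X)$ is integrable. For all $\rho>1$ sufficiently near one, it satisfies

$$E[\phi(\kappa^X(X))\mid Y_t=y]\ge\frac{g_s(y)}{g_t(y)}\phi(\kappa^s(y))\ge\rho^{-1}\phi(\delta_\rho\kappa^t(y)).$$

For $\rho$ near one, the strict coupling satisfies the same bound without the factor $\rho^{-1}$. Mix the two, giving weight $\beta$ to the strict coupling, and put $\rho'=1+\beta(\rho-1)$. For the mixture, the conditional expectation is at least

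$$(\rho'/\rho)\,\phi(\delta_\rho\kappa^t(y))\ge\phi(\delta_{\rho'}\kappa^t(y)).$$

So the mixture is strict. Letting $\beta\to0$, we obtain $p_k^+(t)\le\liminf_{s\downarrow t}p_k(s)$.

We finish with a classical counting argument. If $p_k(t)<p_k^+(t)<\infty$, there are a rational $a$ and an integer $n$ such that $p_k(t)<a<p_k(s)$ for all $s\in(t,t+1/n)$. Two values of $t$ sharing the same pair $(a,n)$ are at least $1/n$ apart. Hence there are only countably many such $t$. □

**Proof of Theorem 4.3.** Since $g'$ never vanishes, $c^\circ>0$. Theorem 3.2 gives $p_1=\Pi(0)>p_0$.

For the upper bound, put $\beta=2\max N(\kappa^Y)/\eta_1$, which is $O(\epsilon^{1/(k+1)})$. Mix the coupling $Y=\theta^\circ(X)$ with the independent coupling, giving weight $\beta$ to the latter. By Lemma A.4(b),

$$E[\phi(\kappa^X(X))\mid Y]\ge\beta E\phi(\kappa^X(X))\ge\beta\phi(\delta_{2/\beta}\kappa^Y(Y))\ge\phi(\delta_2\kappa^Y(Y)).$$

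So the mixture is strict, and its price is at most $p_0+\beta E\pi(X)$.

For the lower bound, let $k$ be even and take $\phi(z)=(-z_k)_+^{1/(k+1)}$. By induction, $f^{(k)}$ is a positive function times a polynomial of degree $k$, in $x$ for the normal law and in $\log x$ for the lognormal, whose leading coefficient has the sign of $(-1)^k$. Thus $\{f^{(k)}<0\}$ is relatively compact in $D$, and $\phi(\kappa^X(x))\le C\,1\{x\le x_1\}$ for some $x_1\in D$.

On the other hand, $g^{(k)}\le-\epsilon$. So every coupling feasible for $p_k$ satisfies

$$P(X\le x_1\mid Y)\ge b\,\epsilon^{1/(k+1)}$$

for a constant $b>0$. Fix $x_2\in D$ with $x_2>x_1$. By (A.4), the price of the coupling exceeds $p_0$ by at least

$$(\pi(x_1)-\pi(x_2))\,b\,\epsilon^{1/(k+1)}\int_{\theta^\circ(x_2)}^1P(Y>y)\,\mathrm dy.$$

As $\epsilon\downarrow0$ we have $\theta^\circ(x_2)\to F^X(x_2)<1$, so the integral is bounded away from zero. □
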